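# The Principle of Fermat-Lagrange in Normal Form for Almost All Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract**

A mixed smooth-convex extremal problem comes with a family of perturbed problems, indexed by a parameter $y$. We ask for which $y$ the principle of Fermat-Lagrange holds with coefficient 1 in front of the objective function. Suppose that the smooth variable has dimension $n\ge1$, that $y$ is finite dimensional and that the data are of class $C^n$. Then the answer is: for almost all $y$, at all local minima simultaneously. The control set is arbitrary, and nothing is assumed to be uniform, measurable or tame in the control. One multiplier, given by the upper derivative of the value function, serves all global minima. This is so although the regularity condition can fail at every global minimum for a whole interval of parameters. In separable Banach spaces, for $C^1$ data and under the usual finite codimension assumption, the conclusion holds at all minima which are not degenerate in an explicit sense. We also consider optimal control problems with fixed time and endpoints, an arbitrary control set in $\mathbb R^k$ and dynamics analytic in the state. After almost any Brownian path is added to the state equation, Pontryagin's principle holds in normal form at every strong local minimum.

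**Key Words.** Principle of Lagrange, smooth-convex problems, perturbation function, normal multiplier, shadow price, theorem of Sard, Pontryagin's maximum principle, Brownian motion.

## 1 Introduction

Lagrange stated his rule with the coefficient 1 in front of the function to be minimized. Rigorous versions of the rule have to allow any coefficient $\eta_0\ge0$, and for $\eta_0=0$ the objective drops out. This applies to the smooth-convex principle of Ioffe and Tikhomirov [I-T] and to its geometrical form, the principle of Fermat-Lagrange of Brinkhuis [B]. In [B] a problem is given by a perturbation function $F(x,u,y)$. Here $x$ is the smooth variable, $u$ runs over a set without any structure and $y$ is a parameter. The multiplier is a slope in the direction of $y$, viewed as a shadow price, and all multipliers have $\eta_0>0$ precisely when a regularity condition holds. All this concerns the single value $y=0$. But $F$ defines a problem for every $y$. So one may ask: *for how many values of $y$ is the original rule of Lagrange correct, and is the multiplier then really a price?*

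In finite dimensions the first question has been settled for several classes of problems. For convex problems the exceptional parameters lie on the boundary of a convex set. For sufficiently smooth problems they form a null set by the theorem of Sard, as shown by Spingarn and Rockafellar [S-R]. Clarke [C] treated Lipschitz problems with inequality constraints. Semi-algebraic and tame problems are treated in [D-I-L] and [I, section 8.4]. Sard theorems for selections from compact countable families of smooth maps, with applications to optimization, are proved in [B-D-D-R]. These results do not cover the problems of [B], which involve equality constraints and an arbitrary, in general uncountable, family of smooth maps. Moreover, one cannot proceed by showing that the regularity condition holds for almost all $y$. This is false even for quadratic data (example 2.6).

Our approach is as follows. The regularity condition asks that a certain convex set contain the origin in its interior. We ask only that this set have *some* interior point, and then we call the minimum non-degenerate. At a non-degenerate minimum the value function has a linear upper bound on an open cone of directions. By Zajíček's version [Z] of the Denjoy-Young-Saks theorem, its upper derivative is then linear for almost all $y$, and this derivative gives a multiplier with $\eta_0=1$. It remains to show that degeneracy is rare. For finite dimensional $C^n$ problems we do this by a theorem of Sard type which holds for completely arbitrary families of maps.

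The same two steps apply in optimal control, with a path as parameter. Unperturbed problems can have minima without a normal multiplier [M], and the size of the set of their endpoints is the subject of the minimizing Sard conjecture. On this conjecture see Rifford [R], who also argues through differentiability properties of the value function. We show that, for analytic dynamics, such minima disappear under almost every Brownian perturbation. The closest earlier result known to us is that of Gassiat and Suciu [G-S]: a Brownian shift of the control removes the singular controls of a bracket-generating driftless system with unconstrained controls. We borrow from this circle of ideas the use of the roughness of Brownian paths ([H-P], [F-S]). When the controls are constrained, roughness alone does not suffice, since the boundary of the reachable set still carries abnormal extremals. The argument with the value function deals with these.

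## 2 Statement of the results

Let $X$ and $Y$ be separable Banach spaces, $O$ an open subset of $X$, $U$ a set and $F$ a function from $O\times U\times Y$ to $\mathbb R\cup\{\infty\}$. Problem $(P_y)$ is to minimize $F(x,u,y)$ over $(x,u)$. A triple $(x,u,y)$ is *feasible* if $F(x,u,y)$ is finite. In that case $(x,u)$ is a *local minimum* of $(P_y)$ if it minimizes $F(\cdot,\cdot,y)$ over $W\times U$ for some open $W$ with $x\in W\subseteq O$. It is a *global minimum* if one can take $W=O$.

Write $E=Y\times\mathbb R$ and $\iota=(0,1)\in E$, and let $\pi:E\to Y$ be the projection. Put
$$A(x)=\{(y,r)\in E \mid F(x,u,y)\le r\ \text{ for some } u\in U\}.$$
We impose the assumptions of [B] at all feasible triples.

**Assumptions 2.1.** There are a Banach space $Z$ and a map $g:O\times U\times E\to Z$ with the following properties.

(i) For $e=(y,r)$ one has $g(x,u,e)=0$ if and only if $F(x,u,y)=r$.

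(ii) For each $u$ the map $(x,e)\mapsto g(x,u,e)$ is of class $C^1$.

(iii) At each zero of $g$ the derivative $g'_e$ is surjective.

(iv) At each zero of $g$ the space $S=\{s\in E\mid g'_x\xi+g'_es=0\text{ for some }\xi\in X\}$ has finite codimension in $E$.

(v) $A(x)$ is convex for each $x\in O$.

The space $S$ is the projection on $E$ of the tangent space to the graph of $F(\cdot,u,\cdot)$. It is closed, because it has finite codimension and is a continuous linear image of a Banach space.

With a feasible triple we associate $S$, taken at $e=(y,F(x,u,y))$, and the convex set $C=A(x)-e$. A *multiplier* is a non-zero $\alpha=(\eta,\eta_0)\in Y^*\times\mathbb R$ which vanishes on $S$ and is non-negative on $C$. This is the condition of Fermat-Lagrange. The multiplier is *normal* if $\eta_0=1$. The *regularity condition* is $0\in\operatorname{int}\pi(S+C)$. We call the triple *degenerate* if some non-zero $\eta\in Y^*$ vanishes on both $\pi(S)$ and $\pi(C)$.

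For an open set $W\subseteq O$ put
$$V_W(y)=\inf\{F(x,u,y)\mid x\in W,\ u\in U\},$$
and let $V=V_O$ be the value function. For any function $G:Y\to[-\infty,\infty]$ which is finite at $y$, the upper derivative is
$$D^+G(y;v)=\limsup_{t\downarrow0,\ v'\to v}\frac{G(y+tv')-G(y)}{t}.$$
A subset of $Y$ is *negligible* if it lies in a Borel set which is null for every non-degenerate Gaussian measure on $Y$. In finite dimensions these are the Lebesgue null sets.

**Theorem 2.2.** *Principle of Fermat-Lagrange in normal form. Let $n\ge1$, $\dim X\le n$ and $\dim Y<\infty$. Make the assumptions (2.1), with $g(\cdot,u,\cdot)$ of class $C^n$ for each $u$. Then the following holds for almost all $y\in Y$.*

1. *Every local minimum of $(P_y)$ has a normal multiplier.*
2. *If $(P_y)$ has a global minimum, then $\eta=-D^+V(y;\cdot)$ is linear, and $(\eta,1)$ is a multiplier at every global minimum.*

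This theorem is the combination of the next two. The first needs neither finite dimension nor additional smoothness.

**Theorem 2.3.** *Make the assumptions (2.1). There is a negligible set $N\subseteq Y$ with the following property. Let $y\notin N$ and let $(x,u)$ be a local minimum of $(P_y)$ such that $(x,u,y)$ is not degenerate. Then it has a normal multiplier $(\eta,1)$. If the minimum is global, one can take $\eta=-D^+V(y;\cdot)$.*

**Theorem 2.4.** *Theorem of Sard for arbitrary families. Let $n\ge1$, $\dim X\le n$ and $\dim Y<\infty$. Assume (2.1)(i)–(iii), with $g(\cdot,u,\cdot)$ of class $C^n$ for each $u$. Then the set of all $y$ which occur in a degenerate triple has Lebesgue measure zero.*

For a single control and a single equality constraint $h(x)=y$, these $y$ are the critical values of $h$. So by Whitney's examples [W], $C^n$ cannot be replaced by $C^{n-1}$ in theorem 2.4 when $n\geq2$. We do not claim that $C^n$ is the least smoothness which suffices for theorem 2.2.

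For problems in the classical form, theorem 2.2 reads as follows.

**Corollary 2.5.** *Let $O\subseteq\mathbb R^n$ be open, $n\geq 1$, and let $U$ be a set. Let $f:O\times U\to\mathbb R$ and $h:O\times U\to\mathbb R^m$ be of class $C^n$ in $x$ for each $u$. Assume that $\{(h(x,u),f(x,u)+t)\mid u\in U,\ t\ge0\}$ is convex for each $x$. Then for almost all $y\in\mathbb R^m$, at every local minimum $(x,u)$ of $f$ subject to $h=y$, there is a row vector $\eta$ such that*
$$f'_x(x,u)+\eta h'_x(x,u)=0\qquad\text{and}\qquad u\ \text{ minimizes }\ f(x,\cdot)+\eta h(x,\cdot)\ \text{ on } U.$$

The following example, built on Whitney's idea, shows that these results cannot be obtained from the regularity condition.

**Example 2.6.** Fix a bijection $\nu:\{0,1\}^3\to\{0,\dots,7\}$. With a sequence $(\epsilon_j)_{j\ge0}$ in $\{0,1\}^3$ associate
$$a=3\sum_j(2/5)^j\epsilon_j\in\mathbb R^3,\qquad \phi=\sum_j8^{-j-1}\nu(\epsilon_j).$$
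If two sequences first differ at the index $j$, then $|a-a'|\ge(2/5)^j$ and $|\phi-\phi'|\le8^{-j}\le(2/5)^{2j}$. So we obtain a compact set $\Gamma\subset\mathbb R^3$ and a surjection $\phi:\Gamma\to[0,1]$ with
$$|\phi(a)-\phi(a')|\le|a-a'|^2 .$$
Let $U\subset\mathbb R^5$ be the convex hull of the points $u_a=(a,|a|^2,\phi(a))$, $a\in\Gamma$. For $x\in\mathbb R^3$ put
$$f(x,u)=|x|^2-2x\cdot(u_1,u_2,u_3)+u_4,\qquad h(x,u)=f(x,u)+u_5 .$$
These functions are affine in $u$, so corollary 2.5 applies. For a convex combination $u=\sum\mu_iu_{a_i}$ one has
$$f=\sum\mu_i|x-a_i|^2,\qquad h=\sum\mu_i\big(\phi(a_i)+|x-a_i|^2\big).$$
Hence for $y\in[0,1]$ the global minima of $f$ subject to $h=y$ are the pairs $(a,u_a)$ with $\phi(a)=y$. At such a pair $h'_x=0$, and $h(a,u)\ge\phi(a)$ for all $u\in U$. Therefore $\pi(S+C)\subseteq[0,\infty)$. *The regularity condition fails at every global minimum, for every $y\in[0,1]$.*

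We turn to optimal control. Let $a,b\in\mathbb R^d$ and let $\Omega$ be any non-empty subset of $\mathbb R^k$. Let $\varphi:\mathbb R^d\times\mathbb R^k\to\mathbb R^d$ and $L:\mathbb R^d\times\mathbb R^k\to\mathbb R$ be continuous, together with their derivatives $\varphi_x$ and $L_x$. Take
$$Y=\{y\in C([0,1],\mathbb R^d)\mid y(0)=0\}.$$
Problem $(Q_y)$ is to minimize $\int_0^1L(x,u)\,dt$ over all continuous $x:[0,1]\to\mathbb R^d$ and all bounded measurable $u:[0,1]\to\Omega$ such that
$$x(t)=a+\int_0^t\varphi(x(s),u(s))\,ds+y(t)\quad(0\le t\le1),\tag{1}$$
and $x(1)=b$. Let $V(y)$ be its value. A *strong local minimum* is an admissible pair which is optimal among the admissible pairs whose trajectories are uniformly close to its own. The path $y$ is fixed in $(Q_y)$, so the control may depend on all of it.

**Theorem 2.7.** *Pontryagin's principle in normal form. Assume one of the following conditions.*

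(a) *$\varphi(\cdot,w)$ is real analytic on $\mathbb R^d$ for each $w\in\Omega$.*

(b) *$\varphi(\cdot,w)$ is of class $C^\infty$ for each $w\in\Omega$, and the partial derivatives of all orders $\ge0$ at the point $a$ of the maps $\varphi(\cdot,w)-\varphi(\cdot,w')$, $w,w'\in\Omega$, span $\mathbb R^d$.*

*Then the following holds for almost all $y$ with respect to Wiener measure. For every strong local minimum $(x,u)$ of $(Q_y)$ there is a Lipschitz row vector function $p$ such that, for almost all $t$,*
$$-\dot p=p\,\varphi_x(x,u)+L_x(x,u),\qquad p\,\varphi(x,u)+L(x,u)=\min_{w\in\Omega}\big(p\,\varphi(x,w)+L(x,w)\big).$$
*Moreover one and the same $p$ serves all global minima. It is determined by*
$$D^+V(y;v)=\int_0^1p\,\dot v\,dt\quad\text{for all } v\in Y \text{ of class } C^1.$$

**Remark 2.8.** No convexity is assumed in theorem 2.7, and in case (a) there is no rank condition. The Brownian path may be multiplied by any fixed positive constant, as one sees by rescaling $x$. None of the theorems asserts that minima exist.

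## 3 Proof of the results

We use the following three known theorems.

**Theorem 3.1.** ([Z, Theorem 5.3]) *Let $Y$ be a separable Banach space and $G:Y\to[-\infty,\infty]$ any function. There is a negligible set outside which the following holds: if $G(y)$ is finite and $D^+G(y;v)<\infty$ for some $v$, then $D^+G(y;\cdot)\in Y^*$.*

In [Z] this is proved for real valued functions, with an exceptional set which lies in an Aronszajn null set. Such a set is negligible [P]. For extended values, apply the result to the functions $\max(-j,\min(j,G))$, $j\in\mathbb N$. At points where $|G|<j$ they have the same upper derivative as $G$.

**Theorem 3.2.** (Lyusternik-Graves, [D-R, Chapter 5]) *Let $\Psi$ be a $C^1$ map between Banach spaces, defined near $w$, with $\Psi'(w)$ surjective. Then there is a constant $\gamma$ such that*
$$\operatorname{dist}(w',\Psi^{-1}(z))\le\gamma|z-\Psi(w')|$$
*for all $w'$ near $w$ and all $z$ near $\Psi(w)$.*

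**Theorem 3.3.** (Sard [S]) *Let $n\ge1$. The critical values of a $C^n$ map from a second countable manifold of dimension less than $m+n$ to $\mathbb R^m$ form a null set.*

We also need an elementary fact.

$(\ast)$ *Let $\kappa$ be an interior point of the convex cone generated by a subset of a finite dimensional space. Then $\kappa$ is a combination, with strictly positive coefficients, of finitely many generators which span the space. One prescribed generator may be included among them.*

To see this, take finitely many generators which span the space, including the prescribed one. Subtracting a small positive multiple of their sum from $\kappa$ leaves a point of the cone.

### Proof of Theorem 2.3

For a feasible triple $(x,u,y)$ put $e=(y,F(x,u,y))$ and $K=S+\mathbb R_+C$. This is a convex cone which contains $\iota$.

**Step 1.** *If the triple is not degenerate, then $K$ has an interior point.*

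*Proof of step 1.* The cone $K$ is the full inverse image of its image in the finite dimensional space $E/S$. If it has no interior point, that image lies in a hyperplane. So some non-zero $\alpha\in E^*$ vanishes on $K$. As $\alpha(\iota)=0$, we have $\alpha=(\eta,0)$, and the triple is degenerate. □

**Step 2.** *Let $W\subseteq O$ be an open neighbourhood of $x$ and let $\kappa\in\operatorname{int}K$. There is $\varepsilon>0$ such that $e+t\kappa'\in\bigcup_{x'\in W}A(x')$ whenever $0<t<\varepsilon$ and $|\kappa'-\kappa|<\varepsilon$.*

*Proof of step 2.* We adapt the auxiliary map in step 2 of [B] to a moving target. By $(\ast)$, applied in $E/S$, there are $c_1,\dots,c_l\in C$ and $\bar\lambda_i>0$ with
$$S+\operatorname{span}\{c_1,\dots,c_l\}=E,\qquad \kappa-\sum_{i=1}^l\bar\lambda_ic_i\in S .$$
Write $e+c_i=e_i+\tau_i\iota$ with $\tau_i\ge0$ and $g(x,u_i,e_i)=0$ for some $u_i\in U$. Put $u_0=u$ and $e_0=e$. Define a $C^1$ map from $W\times E^{l+1}\times\mathbb R^l$ to $E\times Z^{l+1}$ by
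$$\Psi(x',e'_0,\dots,e'_l,\lambda)=\Big(\big(1-\sum_{i=1}^l\lambda_i\big)e'_0+\sum_{i=1}^l\lambda_i(e'_i+\tau_i\iota),\ \big(g(x',u_i,e'_i)\big)_{i=0}^l\Big).$$
At $w=(x,e_0,\dots,e_l,0)$ it takes the value $(e,0)$. Let $g'_i$ be the derivative of $g(\cdot,u_i,\cdot)$ at $(x,e_i)$. Then
$$\Psi'(w)(\xi,s_0,\dots,s_l,\lambda)=\Big(s_0+\sum_{i=1}^l\lambda_ic_i,\ \big(g'_i(\xi,s_i)\big)_{i=0}^l\Big).$$

This operator is surjective. Indeed, let $(z,z_0,\dots,z_l)$ be given. By (iii) choose $s$ with $g'_0(0,s)=z_0$. Write $z-s=s'+\sum\lambda_ic_i$ with $s'\in S$, choose $\xi$ with $g'_0(\xi,s')=0$, and put $s_0=s+s'$. Finally use (iii) to solve $g'_i(\xi,s_i)=z_i$ for $i\ge1$.

For the right-hand side $(\kappa,0,\dots,0)$ we can take $s=0$ and $\lambda=\bar\lambda$ in this construction. Call the resulting solution $\bar w$. Then
$$|\Psi(w+t\bar w)-(e+t\kappa',0)|\le t|\kappa'-\kappa|+o(t).$$
By theorem 3.2 the equation $\Psi=(e+t\kappa',0)$ has a solution $(x',e'_0,\dots,e'_l,\lambda)$ at distance $O(t|\kappa'-\kappa|)+o(t)$ from $w+t\bar w$. If $\varepsilon$ is small, this solution has $x'\in W$, all $\lambda_i>0$ and $\sum\lambda_i<1$. By (i), the points $e'_0$ and $e'_i+\tau_i\iota$ lie in $A(x')$. By (v), so does their convex combination $e+t\kappa'$. □

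**Step 3.** *The theorem holds.*

*Proof of step 3.* Let $\mathcal W$ be a countable base of the topology of $O$ with $O\in\mathcal W$. Let $N$ be the union of the exceptional sets of theorem 3.1 for the functions $V_W$, $W\in\mathcal W$.

Let $y\notin N$ and let $(x,u)$ be a non-degenerate local minimum of $(P_y)$. Choose $W\in\mathcal W$ containing $x$ with $V_W(y)=F(x,u,y)$. For a global minimum take $W=O$. If $(v,\rho)\in\operatorname{int}K$, step 2 gives $V_W(y+tv')\le V_W(y)+t\rho$ for all small $t>0$ and all $v'$ near $v$. Hence
$$D^+V_W(y;v)\le\rho\qquad\text{for all }(v,\rho)\in\operatorname{int}K.\tag{2}$$
By step 1 such a pair exists. So theorem 3.1 shows that $\eta=-D^+V_W(y;\cdot)$ belongs to $Y^*$. By (2) the functional $(\eta,1)$ is non-negative on $\operatorname{int}K$, and therefore on $K$. Thus it is non-negative on $C$ and vanishes on the subspace $S$. □

### Proof of Theorem 2.4

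Let $m=\dim Y$ and $D(x)=\pi(A(x))$. The difficulty is that the theorem of Sard cannot be applied to each control separately. We show that countably many auxiliary maps account for all controls. Maps which are affine in an additional variable, like $H$ below, are also used in [B-D-D-R].

By (iii) and the implicit function theorem, through each zero $(x,u,e)$ of $g$ there passes a $C^n$ map $x'\mapsto e(x')$, defined near $x$, with $g(x',u,e(x'))=0$. Its derivative at $x$ takes values in $S$. We call $h=\pi\circ e(\cdot)$ a *branch* through the triple $(x,u,y)$. It satisfies
$$h(x)=y,\qquad h(x')\in D(x'),\qquad \operatorname{im}h'(x)\subseteq\pi(S).\tag{3}$$

**Step 1.** *Construction of countably many maps.*

For $0\le j<m$, let $X_j$ be the set of all $x$ for which the affine hull of $D(x)$ has dimension $j$. For $x\in X_j$, let $q(x)$ be the least dimension of an embedded $C^n$ submanifold of $X$ which contains the intersection of $X_j$ with some neighbourhood of $x$. Put $X_{j,q}=\{x\in X_j\mid q(x)=q\}$.

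Each point of $X_{j,q}$ has an open neighbourhood $B$ with the following two properties.

* There is a $q$-dimensional $C^n$ submanifold $M\subseteq B$ which contains $X_j\cap B$.
* There are branches $h_0,\dots,h_j$, defined on $B$, whose values are affinely independent at each point of $B$.

For the second property, take branches through $j+1$ affinely independent points of the corresponding set $D(x)$, and shrink $B$. By the Lindelöf property, countably many such neighbourhoods cover $X_{j,q}$. For each of them define
$$H:M\times\mathbb R^j\to Y,\qquad H(x,\lambda)=h_0(x)+\sum_{i=1}^j\lambda_i\big(h_i(x)-h_0(x)\big).$$
As $q+j<n+m$, the critical values of $H$ form a null set by theorem 3.3.

**Step 2.** *If $(x,u,y)$ is degenerate, then $y$ is a critical value of one of these maps.*

*Proof of step 2.* Let $\eta\ne0$ vanish on $\pi(S)$ and on $\pi(C)=D(x)-y$. Then $\eta$ is constant on $D(x)$, so $x\in X_{j,q}$ for some $j<m$ and some $q$. Let $B$ be one of the neighbourhoods chosen for $X_{j,q}$ which contains $x$, and let $M$ and $H$ be as in step 1. Let $h$ be a branch through $(x,u,y)$.

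Fix an inner product on $Y$. For $x'\in M$ near $x$, define $\lambda(x')$ by the condition that $H(x',\lambda(x'))$ is the orthogonal projection of $h(x')$ on the affine hull of $h_0(x'),\dots,h_j(x')$. The function $\lambda(\cdot)$ is of class $C^n$, and so is
$$\Delta(x')=h(x')-H(x',\lambda(x')).$$
If $x'\in X_j$, this affine hull is the affine hull of $D(x')$, and it contains $h(x')$ by (3). So $\Delta$ vanishes on $X_j$ near $x$. In particular $y=H(x,\lambda(x))$.

We claim that $\Delta'(x)=0$ on $T_xM$. Otherwise some component of $\Delta$ has a non-zero differential at $x$. Near $x$ its zero set is then a $C^n$ submanifold of dimension $q-1$ which contains all nearby points of $X_j$. This contradicts $q(x)=q$.

Consequently, with the derivatives of $H$ taken at $(x,\lambda(x))$,
$$H'_x\,\xi=h'(x)\xi-H'_\lambda\,\lambda'(x)\xi\qquad\text{for all }\xi\in T_xM .$$
The image of $H'_\lambda$ is spanned by the vectors $h_i(x)-h_0(x)$, and $\eta$ vanishes on these. By (3), $\eta$ also vanishes on the image of $h'(x)$. So $\eta$ vanishes on the whole image of $H'(x,\lambda(x))$, and $y$ is a critical value of $H$. □

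Steps 1 and 2 prove theorem 2.4. Theorem 2.2 follows by discarding the exceptional sets of theorems 2.3 and 2.4. For corollary 2.5, let $F(x,u,y)$ be $f(x,u)$ if $h(x,u)=y$ and $\infty$ otherwise, and take $g=(h-y,f-r)$. Then $S$ is the image of $(h'_x,f'_x)$, and the two conclusions say that $(\eta,1)$ is a multiplier. □

### Proof of Theorem 2.7

Assumption (2.1)(v) need not hold here, and the needle variations of [P-B-G-M] take its place. Write $\bar\varphi=(\varphi,L)$ and $\iota=(0,1)\in\mathbb R^d\times\mathbb R$. Let $(x,u)$ be admissible for $(Q_y)$. Along this pair define the matrix function $R$ by
$$\dot R=-R\begin{pmatrix}\varphi_x&0\\ L_x&0\end{pmatrix},\qquad R(1)=I .$$
Note that $R(t)\iota=\iota$. For a Lebesgue point $\tau\in(0,1)$ of $\bar\varphi(x(\cdot),u(\cdot))$ and $w\in\Omega$ put
$$c(\tau,w)=R(\tau)\big(\bar\varphi(x(\tau),w)-\bar\varphi(x(\tau),u(\tau))\big).$$
Let $K_0\subseteq\mathbb R^{d+1}$ be the convex cone generated by $\iota$ and all these vectors. The pair $(x,u)$ is called *degenerate* if $K_0$ has no interior point.

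For $\theta\in Y$, let $\xi$ solve $\xi(t)=\theta(t)+\int_0^t\varphi_x\xi\,ds$, and put
$$\Lambda\theta=\Big(\xi(1),\int_0^1L_x\xi\,dt\Big).$$
The map $\theta\mapsto\xi$ is an automorphism of $Y$, so the first component of $\Lambda$ maps onto $\mathbb R^d$. For $\theta$ of class $C^1$ one has $\Lambda\theta=\int_0^1R(t)(\dot\theta,0)\,dt$.

For an open set $W\subseteq C([0,1],\mathbb R^d)$, let $V_W(y)$ be the value of $(Q_y)$ under the additional restriction $x\in W$.

**Step 1.** *Suppose that $x\in W$, that $(x,u)$ attains $V_W(y)$ and that $\kappa=(0,\rho)-\Lambda v$ lies in $\operatorname{int}K_0$. Then $D^+V_W(y;v)\le\rho$.*

*Proof of step 1.* By $(\ast)$ we have $\kappa=\sum_{i=0}^l\bar\lambda_ic_i$ with all $\bar\lambda_i>0$, where the vectors $c_0=\iota$ and $c_i=c(\tau_i,w_i)$, $i\geq1$, span $\mathbb R^{d+1}$.

For small $\lambda\in\mathbb R_+^{l+1}$ define $u_\lambda$ as follows. For each $i\ge1$ replace $u$ by $w_i$ on an interval of length $\lambda_i$ immediately to the left of $\tau_i$. Where several $\tau_i$ coincide, place the intervals side by side in a fixed order.

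Let $\Phi(\theta,\lambda)\in\mathbb R^{d+1}$ consist of the endpoint and the cost of the solution $x'$ of (1) with path $y+\theta$ and control $u_\lambda$. By Gronwall's inequality this solution exists for small $(\theta,\lambda)$, depends continuously on $\lambda$, and satisfies $\|x'-x\|=O(\|\theta\|+|\lambda|)$. Therefore, in the norm of $L^1$,
$$\bar\varphi(x',u_\lambda)-\bar\varphi(x,u)=\bar\varphi_x(x,u)(x'-x)+\big(\bar\varphi(x,u_\lambda)-\bar\varphi(x,u)\big)+o(\|\theta\|+|\lambda|).$$
Solving the resulting linear equation, and using that the $\tau_i$ are Lebesgue points, we get
$$\Phi(\theta,\lambda)=\Phi(0,0)+\Lambda\theta+\sum_{i=1}^l\lambda_ic_i+o(\|\theta\|+|\lambda|).\tag{4}$$

Let $T$ be a linear right inverse of $\lambda\mapsto\sum_{i=0}^l\lambda_ic_i$. Choose $\delta>0$ such that $\bar\lambda+Tz\in\mathbb R^{l+1}_+$ for $|z|\le\delta$. For such $z$ put $\lambda=t(\bar\lambda+Tz)$ and
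$$G(z)=\frac{\Phi(tv',\lambda)+\lambda_0\iota-\Phi(0,0)}{t}-(0,\rho).$$
By (4), $G(z)=z+\Lambda(v'-v)+o(1)$ as $t\downarrow0$, uniformly in $z$ and in bounded $v'$. So for small $t$ and $v'$ near $v$, the continuous map $z\mapsto z-G(z)$ sends the ball $|z|\le\delta$ into itself. By Brouwer's theorem $G$ has a zero.

The corresponding trajectory ends at $b$ and lies in $W$ for small $t$. Its cost is $V_W(y)+t\rho-\lambda_0$. Hence $V_W(y+tv')\le V_W(y)+t\rho$. □

**Step 2.** *For $y$ outside a negligible set, the conclusions of the theorem hold at all non-degenerate strong local minima.*

*Proof of step 2.* Let $W$ run over a countable base of $C([0,1],\mathbb R^d)$ which includes the whole space, and discard the exceptional sets of theorem 3.1 for the functions $V_W$. A strong local minimum $(x,u)$ attains $V_W(y)$ for one of these $W$, with $x\in W$. For a global minimum take the whole space.

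The linear map $(v,\rho)\mapsto(0,\rho)-\Lambda v$ sends $Y\times\mathbb R$ onto $\mathbb R^{d+1}$. If $(x,u)$ is not degenerate, the inverse image of $\operatorname{int}K_0$ is therefore non-empty. By step 1 and theorem 3.1, $\ell=D^+V_W(y;\cdot)$ belongs to $Y^*$, and $\rho-\ell(v)\ge0$ on this inverse image.

The inverse image is invariant under translation by the kernel of the map. So the functional $\rho-\ell(v)$ vanishes on the kernel, and
$$\rho-\ell(v)=\beta\big((0,\rho)-\Lambda v\big)$$
for some linear function $\beta$ on $\mathbb R^{d+1}$. It follows that $\beta\ge0$ on $K_0$, that $\beta(\iota)=1$ and that $\ell=\beta\Lambda$.

Write $\beta R(t)=(p(t),1)$. The equation for $R$ gives the adjoint equation for $p$. The inequalities $\beta(c(\tau,w))\ge0$ give the minimum condition. Finally, $\ell(v)=\beta\Lambda v=\int_0^1p\,\dot v\,dt$ for $v$ of class $C^1$. For global minima $\ell=D^+V(y;\cdot)$, so this formula determines the continuous function $p$ independently of the minimum. □

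Wiener measure is a non-degenerate Gaussian measure on $Y$. So it remains to prove that for almost all $y$ no admissible pair is degenerate.

Call $y$ *rough* if, for each rational $t\in[0,1)$, every vector of $\mathbb R^d$ is a limit point of $(y(t+s)-y(t))/\sqrt s$ as $s\downarrow0$. Almost every path is rough. Indeed, fix $t$ and an open ball. The event that $\sqrt j\,(y(t+1/j)-y(t))$ lies in the ball for infinitely many $j$ has probability at least the standard Gaussian measure of the ball. By Blumenthal's zero-one law [K-S] it has probability 1. Now use countably many balls and times.

**Step 3.** *Let $y$ be rough, let $x-y$ and $p$ be Lipschitz and let $\psi:\mathbb R^d\to\mathbb R^d$ be of class $C^\infty$. Suppose that $p(t)\psi(x(t))=0$ for all $t$. Then the same identity holds for all partial derivatives of $\psi$. If $\psi$ is analytic, then $p(t)\psi(z)=0$ for all $t$ and all $z\in\mathbb R^d$.*

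*Proof of step 3.* Fix a rational $t\in[0,1)$ and $\zeta\in\mathbb R^d$. Choose $s_j\downarrow0$ with $(y(t+s_j)-y(t))/\sqrt{s_j}\to\zeta$. The same limit holds with $x$ in place of $y$, while $(p(t+s_j)-p(t))/\sqrt{s_j}\to0$. Dividing the increments of $p\,\psi(x)$ by $\sqrt{s_j}$, we find $p(t)\psi'(x(t))\zeta=0$. By continuity this holds for all $t$, and induction gives the first assertion. In the analytic case the function $z\mapsto p(t)\psi(z)$ has zero Taylor series at $x(t)$, so it vanishes identically. □

**Step 4.** *For almost all $y$ no admissible pair is degenerate.*

*Proof of step 4.* Let $y$ be rough and let $(x,u)$ be a degenerate admissible pair. Take $\beta\ne0$ vanishing on $K_0$. Then $\beta R(t)=(p(t),0)$, where $p$ is Lipschitz, vanishes nowhere and satisfies $\dot p=-p\,\varphi_x(x,u)$. Subtracting the equations $\beta(c(\tau,w))=0$ for two values of $w$, and using continuity, we get
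$$p(t)\big(\varphi(x(t),w)-\varphi(x(t),w')\big)=0\qquad\text{for all } t\in[0,1]\text{ and } w,w'\in\Omega.\tag{5}$$
By (1), $x-y$ is Lipschitz, so step 3 applies. In case (b) it gives $p(0)=0$, a contradiction.

Now assume (a). Fix $w_0\in\Omega$ and put $\varphi_0=\varphi(\cdot,w_0)$. Let $\Pi_0$ be the smallest subspace of $\mathbb R^d$ which contains all vectors $\varphi(z,w)-\varphi_0(z)$, for $z\in\mathbb R^d$ and $w\in\Omega$, and which is invariant under all matrices $\varphi_0'(z)$. It does not depend on $y$. Consider also the proper subspace
$$\Pi=\{\zeta\in\mathbb R^d\mid p(t)\zeta=0\text{ for all }t\}.$$
By (5) and step 3, $\Pi$ contains all vectors $\varphi(z,w)-\varphi_0(z)$. Differentiating in $z$, we see that $\dot p=-p\,\varphi_0'(x)$. For $\zeta\in\Pi$ it follows that $p(t)\varphi_0'(x(t))\zeta=0$ for all $t$. Step 3, applied to $\psi(z)=\varphi_0'(z)\zeta$, now gives $\varphi_0'(z)\zeta\in\Pi$ for all $z$. Hence $\Pi_0\subseteq\Pi$. If $\Pi_0=\mathbb R^d$, this is a contradiction.

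Suppose finally that $\Pi_0\ne\mathbb R^d$. We show that for almost all $y$ there is then no admissible pair at all. Let $P$ be the orthogonal projection on $\Pi_0^\perp$. By the definition of $\Pi_0$,
$$P\varphi(z,w)=P\varphi_0(z)=P\varphi_0(Pz).$$
So for any admissible pair the path $\bar x=Px$ satisfies
$$\bar x(t)=Pa+\int_0^tP\varphi_0(\bar x(s))\,ds+Py(t),\qquad\bar x(1)=Pb .$$
Here the control has disappeared, and $Py$ is a standard Brownian motion in the non-zero space $\Pi_0^\perp$.

For $j\in\mathbb N$, replace $P\varphi_0$ by a bounded Lipschitz vector field on $\Pi_0^\perp$ which agrees with it on the ball of radius $j$. Let $\bar x_j$ be the solution of the modified integral equation. By Girsanov's theorem [K-S] the law of $\bar x_j(1)$ is absolutely continuous, so the event $\bar x_j(1)=Pb$ has probability 0. The path $\bar x$ is bounded and therefore equals $\bar x_j$ for large $j$. So the paths $y$ for which an admissible pair exists lie in a countable union of null sets. □

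Steps 2 and 4 prove theorem 2.7. □
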